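# THE MINIMAX RISK OF A SINGULAR SUBSPACE FOR PRESCRIBED SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Cai and Zhang, and later Ren, prove minimax lower bounds for leading singular subspaces by using direct sums of $2\times2$ matrices. We prescribe all singular values of the unknown matrix and an upper bound for each singular value of the perturbation. For any set of singular vectors that does not split a multiple singular value, we determine the minimax $\sin\Theta$ risk under every unitarily invariant norm, up to absolute constants. The SVD attains this rate, however large the perturbation is. The rate involves a packing number of the spectrum, which the gaps do not determine and $2\times2$ constructions do not detect.

*Mathematics subject classification (2020):* 15A18, 15A42, 15A60, 47A55.

*Keywords and phrases:* Minimax risk, unitarily invariant norm, $\sin\Theta$ distance, low-rank perturbation, Cauchy matrix.

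## 1. Introduction

We first fix the notation. Matrices are either all real or all complex. Write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$, and let $\mathbb O_{p,r}$ be the set of $p\times r$ matrices with orthonormal columns. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

For a $p_1\times p_2$ matrix $M$, let $\sigma_1(M)\ge\dots\ge\sigma_{p_2}(M)$ be the eigenvalues of $|M|=(M^HM)^{1/2}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Ky Fan norm $\|M\|_{(n)}$ is the sum of the $n$ largest singular values.

We observe the $p_1\times p_2$ matrix $\hat X=X+Z$, where $X$ is unknown and $Z$ is a perturbation. Fix a set $S\subset\{1,\dots,p_2\}$ with $r$ elements, $0<r<p_2$, and put $q=r\wedge(p_2-r)$. Let $V,\hat V\in\mathbb O_{p_2,r}$ consist of the right singular vectors of $X,\hat X$ with indices in $S$. Left singular vectors are handled by transposition.

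For $V_1,V_2\in\mathbb O_{p_2,r}$, let $\sin\Theta(V_1,V_2)$ be the diagonal matrix of the $q$ largest singular values of $V_{1\perp}^HV_2$, where $[V_1\ V_{1\perp}]$ is unitary. The symbol $\|\cdot\|$ stands for an arbitrary unitarily invariant norm on $q\times q$ matrices. We apply it to a vector by padding with zeros and forming a diagonal matrix. The vector of $n$ ones is $\mathbf 1_n$. The minimax risk of a class $\mathscr C$ is
$$R(\mathscr C)=\inf_{\tilde V}\sup_{(X,Z)\in\mathscr C}\|\sin\Theta(V,\tilde V)\|,$$
where $\tilde V\in\mathbb O_{p_2,r}$ runs over all functions of $\hat X$.

To recall the earlier lower bounds, take $S=\{1,\dots,r\}$ and let $U$ contain the leading $r$ left singular vectors of $X$. Define
$$\mathscr F=\big\{(X,Z):\ \sigma_r(U^H\hat XV)\ge\alpha,\ \|U_\perp^H\hat XV_\perp\|_2\le\beta,\ \|U^HZV_\perp\|_2\le\zeta_{12},\ \|U_\perp^HZV\|_2\le\zeta_{21}\big\}.$$

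**THEOREM 1.** ([5]) *Suppose $r\le\frac12(p_1\wedge p_2)$ and $\alpha^2>\beta^2+\zeta_{12}^2+\zeta_{21}^2$. Under the spectral norm,*
$$R(\mathscr F)\asymp\frac{\alpha\zeta_{12}+\beta\zeta_{21}}{\alpha^2-\beta^2-\zeta_{12}^2\wedge\zeta_{21}^2}\wedge1 .$$

Ren treats general norms. When his additional norm constraints on $Z$ are inactive, his first bound reads as follows.

**THEOREM 2.** ([11]) *With the same assumptions, under every unitarily invariant norm,*
$$R(\mathscr F)\ge\frac1{\sqrt{10+2\sqrt5}}\Big(\frac{\alpha\zeta_{12}}{\alpha^2-\beta^2-\zeta_{12}^2}\wedge1\Big)\|\mathbf 1_r\| .$$

Theorem 2 is proved with $r$ copies of one $2\times2$ example. All principal angles in that example are equal, so the norm enters only through $\|\mathbf 1_r\|$. Such a bound identifies one hard spectrum, but it does not tell how hard a given spectrum is.

The classical upper bounds leave the same question open. The theorems of Davis and Kahan [6] and Wedin [13], the version for interlaced spectra in [4], and the variant in [14] describe the spectrum by a single gap. The Schatten norm bounds in [9] concern matrices of low rank. Singular value estimates for Sylvester equations [2, 12] exploit the low rank or decay of the right-hand side, but they are upper bounds, explicit mainly for spectra in two disjoint intervals or disks.

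We answer the question for the class
$$\mathscr K=\mathscr K_{s,z}=\big\{(X,Z):\ \sigma_i(X)=s_i,\ \ \sigma_i(Z)\le z_i\ \ (1\le i\le p_2)\big\}.$$
Here $s_1\ge\dots\ge s_{p_2}\ge0$, with $s_i=0$ for $i>p_1$, and $z_1\ge\dots\ge z_{p_2}\ge0$. Our only assumption is the one that makes the range of $V$ well defined:
$$s_i\ne s_j\qquad(i\in S,\ j\notin S).\tag{1}$$

**DEFINITION 1.** A *pair* is $\gamma=(i,j)$ with $i\in S$ and $j\notin S$. Its *ends* are $a_\gamma=s_i$ and $b_\gamma=s_j$, and its *length* is $\ell_\gamma=|a_\gamma-b_\gamma|$. A *matching* is a set of pairs with no repeated index. For $1\le l\le q$, the *$l$-th gap* $g_l$ is the least $t$ for which there is a matching of $l$ pairs, each of length at most $t$.

**DEFINITION 2.** Two pairs $\gamma,\gamma'$ are *separated* if
$$d(\gamma,\gamma'):=\operatorname{dist}\big(\{a_\gamma,b_\gamma\},\{a_{\gamma'},b_{\gamma'}\}\big)\ge\ell_\gamma\wedge\ell_{\gamma'} .$$
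A *packing* is a matching divided into possibly empty groups $\Gamma_1,\dots,\Gamma_{p_2}$ such that, for each $k$, the pairs in $\Gamma_k$ are mutually separated and $\sum_{\gamma\in\Gamma_k}\ell_\gamma\le z_k$. The *packing number* $\kappa$ is the largest number of pairs in a packing.

Separation concerns only the ends, so separated pairs may be nested. Set
$$\omega=\Big(\underbrace{1,\dots,1}_{\kappa},\ \frac{z_{\kappa+1}}{g_{\kappa+1}},\dots,\frac{z_q}{g_q}\Big),\qquad \mu=\Big(1\wedge\frac{z_l}{g_l}\Big)_{l\le q}.$$
If $z_l\ge g_l$, then $\kappa\ge l$, as one sees by using groups of one pair. Hence $\mu\le\omega\le\mathbf 1_\kappa+\mu$ entrywise.

Our first result is a lower bound for all estimators.

**THEOREM 3.** *There is an absolute constant $c>0$ such that, whenever (1) holds, under every unitarily invariant norm,*
$$\inf_{\tilde V}\sup_{(X,Z)\in\mathscr K}\|\sin\Theta(V,\tilde V)\|\ge c\,\|\omega\| .$$

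The second result shows that the SVD, which uses neither $s$ nor $z$, attains this bound.

**THEOREM 4.** *There is an absolute constant $C$ such that, whenever (1) holds, for every $(X,Z)\in\mathscr K$, every SVD of $\hat X$ and every unitarily invariant norm,*
$$\|\sin\Theta(V,\hat V)\|\le C\,\|\omega\| .$$
*Consequently, $R(\mathscr K)\asymp\|\omega\|$.*

**REMARK 1.** Matrices with the same singular values are unitarily equivalent. So for each *fixed* $X$ satisfying (1), the largest value of $\|\sin\Theta(V,\hat V)\|$, over admissible $Z$ and SVDs of $\hat X$, is also of order $\|\omega\|$. No bound that uses only $s$, $z$ and $S$ can therefore improve Theorem 4 by more than an absolute factor, at any $X$ or in any of these norms. We do not optimize the constants.

**REMARK 2.** Over any union of the classes $\mathscr K_{s,z}$, the risk is of order $\sup\|\omega\|$. This covers any family of unitarily invariant norm constraints on $Z$. It does not cover separate constraints on the blocks of $Z$, so our results do not contain Theorem 1.

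**REMARK 3.** Both theorems hold for eigenspaces of Hermitian $X$ under Hermitian $Z$, with $s_i$ the eigenvalues of $X$. Indeed, adding a large multiple of the identity to $X$ does not change $\omega$, and the examples in Section 2 are real symmetric when $p_1=p_2$.

**REMARK 4.** The gaps do not determine the risk. Let $p_1=p_2=2r$, $S=\{1,\dots,r\}$, $z=(4^{r+1},0,\dots,0)$ and $s_{r+1-i}=4^r+4^i$ for $1\le i\le r$. Compare the two choices
$$s_{r+i}=4^r-4^i\qquad\text{and}\qquad s_{r+i}=4^r-4 .$$
Both have $g_l=4^l+4$ for all $l$. In the first, the pairs $(r+1-i,r+i)$ form one admissible group, so $\kappa=r$. In the second, no two pairs are separated, so $\kappa=1$. The nuclear norm risks are of order $r$ and $1$, respectively.

The packing number already matters for equally spaced singular values.

**COROLLARY 1.** *Let $p_1\ge p_2=2r$ and $s_i-s_{i+1}=\delta>0$ for $i<2r$. Let $Z$ range over the matrices with $\operatorname{rank}Z\le m$ and $\|Z\|_2\le\eta$, where $m\ge1$ and $2m\delta\le\eta\le r\delta$. Then the minimax risk is of order $\|\mathbf 1_n\|$, where*

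*(i) $n=\big\lceil m\log\frac{\eta}{m\delta}\big\rceil$ if $S=\{1,\dots,r\}$;*

*(ii) $n=r\wedge m\lfloor\eta/\delta\rfloor$ if $S=\{1,3,\dots,2r-1\}$.*

In case (i) the Frobenius risk is of order $\sqrt{m\log(\eta/(m\delta))}$. For symmetric matrices, the bound in [14] gives $2\sqrt m\,\eta/\delta$, while direct sums of $2\times2$ examples cannot give a lower bound above order $\sqrt m$. The logarithm is a finite-dimensional relative of Anderson's orthogonality catastrophe [1].

We use Weyl's inequalities, eigenvalue interlacing and Ky Fan's dominance theorem in their standard forms [3].

## 2. Proof of Theorem 3

As in [5, 11], we construct two members of the class with the same observation. The new point is that a perturbation of rank one can rotate a fixed fraction of all the pairs in a group. This rests on the following proposition.

**PROPOSITION 1.** *Let $\Gamma_0$ consist of $n\ge1$ mutually separated pairs, and put $A=\operatorname{diag}(a_\gamma)$, $B=\operatorname{diag}(b_\gamma)$. There is a real $n\times n$ matrix $Y$, with at least $cn$ singular values in $[\frac14,136]$, such that*
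$$\operatorname{rank}(AY-YB)\le1,\qquad\|AY-YB\|_2\le2\sum_{\gamma\in\Gamma_0}\ell_\gamma .$$

*Proof.* We select a subfamily with a simple tree structure and build a weighted Cauchy matrix on it.

*Step 1: stronger separation.* Put $L=2^{20}$, and call $\lfloor\log_2\ell_\gamma\rfloor$ the *level* of $\gamma$. Keep the pairs whose levels lie in the most frequent residue class modulo $21$, and list them by nonincreasing length.

The ends of distinct pairs preceding $\gamma$ are at least $\ell_\gamma$ apart. Hence at most $4L$ preceding pairs $\gamma'$ satisfy $d(\gamma,\gamma')<L\ell_\gamma$. Greedy colouring with $4L+1$ colours gives a subfamily $\Gamma'$ with $|\Gamma'|\ge cn$ in which
$$d(\gamma,\gamma')\ge L(\ell_\gamma\wedge\ell_{\gamma'})\qquad(\gamma\ne\gamma').\tag{2}$$
In $\Gamma'$, lengths of different levels differ by a factor of at least $L$. Distinct pairs of the same level satisfy $d(\gamma,\gamma')\ge\frac L2(\ell_\gamma\vee\ell_{\gamma'})$.

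*Step 2: a forest.* For $\gamma'\in\Gamma'$, consider the pairs $\gamma\in\Gamma'$ of higher level with $|a_\gamma-a_{\gamma'}|\le20\ell_\gamma$. If there are any, the one of lowest level is unique by Step 1, and we call it the parent of $\gamma'$. The resulting forest has two properties.

(F1) The ends of $\gamma$ and of all its descendants lie within $21\ell_\gamma$ of $a_\gamma$.

(F2) If $\gamma'$ has lower level than $\gamma$ and $|a_\gamma-a_{\gamma'}|\le19\ell_\gamma$, then $\gamma'$ is a descendant of $\gamma$.

Property (F1) follows by induction from $20+21/L\le21$. For (F2), let $\gamma''$ be the highest among $\gamma'$ and its ancestors whose level is below that of $\gamma$. By (F1), $|a_\gamma-a_{\gamma''}|\le20\ell_\gamma$. So $\gamma''$ has a parent of level at most that of $\gamma$. By the choice of $\gamma''$ the two levels are equal, and by uniqueness the parent is $\gamma$.

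*Step 3: clusters.* Let $\Gamma$ be the set of pairs in $\Gamma'$ with at most one child, and put $N=|\Gamma|$. A forest has more leaves than branching vertices, so $N\ge|\Gamma'|/2$.

Call $\gamma\in\Gamma$ a *host* if it has a child $\gamma^*\in\Gamma'$ and $|a_\gamma-a_{\gamma^*}|\le8\ell_\gamma$. For a host, let $\mathcal D_\gamma$ be the set of its descendants that belong to $\Gamma$, and let $R_\gamma=9\ell_\gamma$. For any other $\gamma\in\Gamma$, let $\mathcal D_\gamma=\emptyset$ and $R_\gamma=\ell_\gamma$. The *cluster* with *head* $\gamma$ is $\mathcal C_\gamma=\{\gamma\}\cup\mathcal D_\gamma$. By (F1), applied to $\gamma^*$ when $\gamma$ is a host, all ends in $\mathcal C_\gamma$ lie within $R_\gamma$ of $a_\gamma$.

If two distinct clusters meet, one head is an ancestor of the other and is a host. Thus clusters are nested or disjoint. We claim that
$$\mathcal C_\gamma\cap\mathcal C_{\gamma'}=\emptyset\quad\Longrightarrow\quad|a_\gamma-a_{\gamma'}|\ge2(R_\gamma+R_{\gamma'}).\tag{3}$$
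For equal levels this follows from Step 1. Suppose $\gamma'$ has the lower level. If it is not a descendant of $\gamma$, then (F2) gives $|a_\gamma-a_{\gamma'}|>19\ell_\gamma\ge18\ell_\gamma+18\ell_{\gamma'}$. If it is a descendant, then $\gamma$ is not a host, and (F1) for the only child of $\gamma$ gives $|a_\gamma-a_{\gamma'}|\ge7\ell_\gamma\ge2\ell_\gamma+18\ell_{\gamma'}$. This proves (3).

The set $\Gamma$, and likewise each $\mathcal D_\gamma$, is partitioned by the maximal clusters that it contains. Call the heads in one such partition *siblings*. By (3), the intervals $I_\gamma=[a_\gamma-\ell_\gamma,a_\gamma+\ell_\gamma]$ of siblings are disjoint. Moreover, $2\ell_\gamma\le|x-a_\gamma|\le2|a_\gamma-a_{\gamma'}|$ when $x\in I_{\gamma'}$ and $\gamma'\ne\gamma$ is a sibling of $\gamma$. Summing over these $\gamma'$, we obtain
$$\sum_{\gamma'}\frac{\ell_\gamma\ell_{\gamma'}}{(a_\gamma-a_{\gamma'})^2}\le2\ell_\gamma\int_{|x-a_\gamma|\ge2\ell_\gamma}\frac{dx}{(x-a_\gamma)^2}=2 .\tag{4}$$

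*Step 4: weights.* For a host $\gamma$, put $\rho_\gamma=|a_{\gamma^*}-a_\gamma|$ and $\tau_\gamma=|a_{\gamma^*}-b_\gamma|$. By (2) and $\rho_\gamma+\tau_\gamma\ge\ell_\gamma$,
$$L\ell_{\gamma^*}\le\rho_\gamma,\tau_\gamma\le9\ell_\gamma,\qquad\rho_\gamma\tau_\gamma\ge\tfrac L2\ell_\gamma\ell_{\gamma^*}.\tag{5}$$
All ends in $\mathcal D_\gamma$ lie within $21\ell_{\gamma^*}$ of $a_{\gamma^*}$. They are therefore at least $\rho_\gamma/2$ from $a_\gamma$ and at least $\tau_\gamma/2$ from $b_\gamma$. Also, the heads of the maximal clusters in $\mathcal D_\gamma$ span disjoint segments, so their total length is at most $42\ell_{\gamma^*}$.

For $\gamma\in\Gamma$ define
$$x_\gamma=\prod_{\gamma':\ \gamma\in\mathcal D_{\gamma'}}\frac{\tau_{\gamma'}}{\rho_{\gamma'}},\qquad u_\gamma=\sqrt{\ell_\gamma x_\gamma},\qquad v_\gamma=\sqrt{\ell_\gamma/x_\gamma}.$$
Siblings have the same $x$. This value is $1$ for the maximal clusters of $\Gamma$, and $x_\gamma\tau_\gamma/\rho_\gamma$ for those of $\mathcal D_\gamma$. We claim that
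$$\sum_{\gamma'\in\mathcal C_\gamma}u_{\gamma'}^2\le2u_\gamma^2,\qquad\sum_{\gamma'\in\mathcal C_\gamma}v_{\gamma'}^2\le2v_\gamma^2 .\tag{6}$$
This is trivial unless $\gamma$ is a host. For a host, (6) for the smaller clusters gives
$$\sum_{\gamma'\in\mathcal D_\gamma}u_{\gamma'}^2\le84\ell_{\gamma^*}\frac{x_\gamma\tau_\gamma}{\rho_\gamma},\qquad\sum_{\gamma'\in\mathcal D_\gamma}v_{\gamma'}^2\le84\ell_{\gamma^*}\frac{\rho_\gamma}{x_\gamma\tau_\gamma}.\tag{7}$$
By (5), the right-hand sides are at most $\frac{756}Lu_\gamma^2$ and $\frac{756}Lv_\gamma^2$. So (6) follows by induction. In particular, $\|u\|_2^2$ and $\|v\|_2^2$ are at most $2\sum_\gamma\ell_\gamma$.

*Step 5: the matrix.* Put
$$Y_{\gamma\gamma'}=\frac{u_\gamma v_{\gamma'}}{a_\gamma-b_{\gamma'}}\qquad(\gamma,\gamma'\in\Gamma),$$
and extend $Y,u,v$ by zero to $\Gamma_0$. Then $AY-YB=uv^T$ has the required rank and norm. The $N$ diagonal entries indexed by $\Gamma$ have modulus one, so $\|Y\|_*\ge N$.

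We next bound $\|Y\|_F$. For a host $\gamma$, (7) and (5) give
$$\sum_{\gamma'\in\mathcal D_\gamma}\big(Y_{\gamma\gamma'}^2+Y_{\gamma'\gamma}^2\big)\le\frac{672\,\ell_\gamma\ell_{\gamma^*}}{\rho_\gamma\tau_\gamma}\le1 .$$
Every other nonzero off-diagonal entry lies in a block $\mathcal C_\gamma\times\mathcal C_{\gamma'}$ with $\gamma,\gamma'$ distinct siblings. By (3), the denominators in that block have modulus at least $|a_\gamma-a_{\gamma'}|/2$. By (6) and $x_\gamma=x_{\gamma'}$, its squared Frobenius norm is at most $16\ell_\gamma\ell_{\gamma'}/(a_\gamma-a_{\gamma'})^2$. Now (4) yields $\|Y\|_F^2\le(1+1+32)N=34N$.

The singular values below $\frac14$ sum to at most $N/4$, since $\operatorname{rank}Y\le N$. Those above $136$ sum to at most $34N/136=N/4$. Hence at least $N/272$ singular values lie in $[\frac14,136]$. $\square$

Two lemmas turn Proposition 1 into a minimax bound.

**LEMMA 1.** ([8]; see [11, Lemma 2]) *For $V_1,V_2,V_3\in\mathbb O_{p_2,r}$, the quantity $\|\sin\Theta(V_1,V_2)\|$ is symmetric in $V_1,V_2$, and*
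$$\|\sin\Theta(V_1,V_2)\|\le\|\sin\Theta(V_1,V_3)\|+\|\sin\Theta(V_3,V_2)\| .$$

**LEMMA 2.** *Let $A,B$ be real diagonal $n\times n$ matrices and $\Lambda=\operatorname{diag}(A,B)$. Let $Y$ be real with $\operatorname{rank}(AY-YB)\le1$. There is an orthogonal matrix $W$ such that:*

*(i) $\Lambda+Z_1=W\Lambda W^T+Z_2$ for real symmetric $Z_1,Z_2$ of rank at most one and spectral norm at most $\frac12\|AY-YB\|_2$;*

*(ii) the lower left $n\times n$ block of $W$ has singular values $8\sigma_i(Y)/(16+\sigma_i^2(Y))$, and $\|W-I\|_2\le\frac12\|Y\|_2$.*

*Proof.* Take the Cayley transform
$$W=2(I-G)^{-1}-I,\qquad G=\frac14\begin{bmatrix}0&Y\\-Y^T&0\end{bmatrix}.$$
An SVD of $Y$ reduces $W$ to plane rotations through the angles $2\arctan(\sigma_i(Y)/4)$. This gives (ii). With $E=AY-YB$,
$$\Lambda W-W\Lambda=\frac12(I-G)^{-1}\begin{bmatrix}0&E\\E^T&0\end{bmatrix}(I-G)^{-1}.$$
Since $\|(I-G)^{-1}\|_2\le1$, the symmetric matrix $\Lambda-W\Lambda W^T$ has rank at most two and norm at most $\frac12\|E\|_2$. Its spectral decomposition gives (i). $\square$

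We now prove Theorem 3. Let $X_1$ be the $p_1\times p_2$ diagonal matrix with diagonal entries $s_i$. Call a pair *exceptional* if one of its indices exceeds $p_1$. Given a matching divided into groups $\Gamma_k$, we change $X_1$ on the rows and columns of each nonempty group in one of two ways.

(a) Suppose $\Gamma_k$ consists of mutually separated, nonexceptional pairs of total length at most $z_k$. We apply Lemma 2 with $Y$ from Proposition 1 and replace the block $\Lambda$ by $W\Lambda W^T$. This produces at least $c|\Gamma_k|$ angles with sine at least $\frac1{20}$.

(b) Suppose $\Gamma_k$ is a single pair, of any length $\ell$. We apply Lemma 2 with the scalar $Y=y=1\wedge(z_k/\ell)$. This produces an angle with sine at least $y/3$. If the pair is exceptional, its block is a $1\times2$ row $M$ of norm $\ell$. In that case we replace $M$ by $MW^T$ and take $Z_1=0$ and $Z_2=M-MW^T$ on this block. The latter has norm at most $\ell y/2$.

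Let $X_2$ be the resulting matrix, which has the same singular values as $X_1$. Assemble $Z_1,Z_2$ from their blocks. The blocks occupy disjoint rows and columns, and the $k$-th has rank at most one and norm at most $z_k$. Thus
$$(X_1,Z_1),\ (X_2,Z_2)\in\mathscr K,\qquad X_1+Z_1=X_2+Z_2 .$$
Let $V_1,V_2$ be the right singular vectors of $X_1,X_2$ indexed by $S$. Their nonzero principal angles are those produced by the blocks. Every estimator takes the same value on the two instances, so Lemma 1 gives
$$R(\mathscr K)\ge\tfrac12\|\sin\Theta(V_1,V_2)\| .\tag{8}$$

We use (8) twice. First take a packing with $\kappa$ pairs. Each group contains at most one exceptional pair, because all such pairs have an end at $0$. Apply (b) to the groups with one pair. Apply (a) to the larger groups, after discarding any exceptional pair. At least $c\kappa$ sines are then at least $\frac1{20}$. Since $\|\mathbf 1_n\|$ is nondecreasing and subadditive in $n$,
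$$R(\mathscr K)\ge c\|\mathbf 1_\kappa\| .\tag{9}$$

Next, choose $\gamma_1,\gamma_2,\dots$ successively, each a shortest pair on the indices not yet used. Let $2l-1\le q$. The first $l-1$ pairs use $2l-2$ indices, so they miss some pair of a matching that realizes $g_{2l-1}$. Hence $\ell_{\gamma_l}\le g_{2l-1}$. Applying (b) to $\Gamma_l=\{\gamma_l\}$ gives a sine of at least $\mu_{2l-1}/3$. As $\mu$ is nonincreasing, $\|\mu\|\le2\|(\mu_1,\mu_3,\dots)\|$. Therefore
$$R(\mathscr K)\ge\tfrac1{12}\|\mu\| .\tag{10}$$
Theorem 3 follows from (9), (10) and $\|\omega\|\le\|\mathbf 1_\kappa\|+\|\mu\|$. $\square$

## 3. Proof of Theorem 4

Appending zero rows changes neither singular values nor right singular vectors, so we assume $p_1\ge p_2$. For an even function $\phi$ and $p_1\times p_2$ matrices $M,M'$, put
$$\Delta_\phi(M,M')=\big\|\phi(|M|)-\phi(|M'|)\big\|_*+\sum_i\big|\phi(\sigma_i(M))-\phi(\sigma_i(M'))\big| .$$
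This quantity is subadditive in $\phi$ and satisfies the triangle inequality in $M,M'$.

The next lemma belongs to the classical trace class theory of functions of operators; see [7, 10]. We prove the form that we need.

**LEMMA 3.** *Let $\phi$ be smooth and even, with $|\phi^{(j)}|\le t^{-j}$ for $j=0,1,2$. Suppose its support is covered by $N$ intervals of length $t$. If $M'-M$ has rank at most one and spectral norm $\eta$, then*
$$\Delta_\phi(M,M')\le C\Big(N\wedge\frac\eta t\Big).$$

*Proof.* By scaling, take $t=1$. Let $\mathcal J(M)=\left[\begin{smallmatrix}0&M\\M^H&0\end{smallmatrix}\right]$. Its $p_2$ largest eigenvalues are the $\sigma_i(M)$, and $\phi(|M|)$ is a diagonal block of $\phi(\mathcal J(M))$. Also, $\mathcal J(M')-\mathcal J(M)$ is a sum of two Hermitian matrices of rank at most one and norm $\eta$. It therefore suffices to treat Hermitian matrices $H$ and $H'=H+\eta ww^H$, with $\|w\|_2=1$, and their ordered eigenvalues.

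By interlacing, the intervals $[\lambda_i(H),\lambda_i(H')]$ have disjoint interiors. Their total length is $\eta$. Integrating $|\phi'|$ over them gives
$$\sum_i|\phi(\lambda_i(H'))-\phi(\lambda_i(H))|\le N\wedge\eta .$$

Use a smooth partition of unity by integer translates to write $\phi=\sum_{n\in\mathbb Z}\phi_n$, with $\phi_n$ supported in $[n-1,n+1]$. At most $4N$ terms are nonzero. Let $e_n(x)=(x-n-\mathrm i)/(x-n+\mathrm i)$. The functions $\phi_n\circ e_n^{-1}$ extend to the unit circle with uniformly bounded $C^2$ norms. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\phi_n=\sum_{k\in\mathbb Z}c_{nk}e_n^k,\qquad\sum_k|k||c_{nk}|\le C .$$
The matrices $e_n(H)$ and $e_n(H')$ are unitary, so telescoping their powers gives
$$\|\phi_n(H')-\phi_n(H)\|_*\le C\|e_n(H')-e_n(H)\|_* .$$
By the resolvent identity, the last difference has rank at most one. Its nuclear norm is therefore at most $2$, and it equals
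$$2\eta\,\|(H'-n+\mathrm i)^{-1}w\|_2\,\|(H-n-\mathrm i)^{-1}w\|_2 .$$
The first estimate gives $\|\phi(H')-\phi(H)\|_*\le CN$. The second gives the bound $C\eta$, by the Cauchy–Schwarz inequality and $\sup_x\sum_n(1+(x-n)^2)^{-1}<\infty$. $\square$

The key step is to construct, from a greedy packing, a function that nearly interpolates the indicator $1_S$ and is stable under the large part of $Z$.

**PROPOSITION 2.** *Let $0\le K\le p_2$ and $\delta>0$. Let $J_0$ be a set of indices that meets every pair of length less than $\delta$. There are a set $J$ with $|J|\le|J_0|+2\kappa$ and a smooth even function $f:\mathbb R\to[0,1]$ such that:*

*(i) $f(x)=1_S(i)$ whenever $i\notin J$, $x\ge0$ and $|x-s_i|\le\delta/4$;*

*(ii) $\Delta_f(M,M+E)\le C(\kappa+K)$ for all $M$ and all $E$ with $\operatorname{rank}E\le K$ and $\sigma_k(E)\le z_k$ for every $k$.*

*Proof. Step 1: a greedy packing.* Say that a pair $\gamma$ *blocks* a point $x$ if $\operatorname{dist}(x,\{a_\gamma,b_\gamma\})<\ell_\gamma$. A group blocks $x$ if one of its pairs does.

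Start with empty *open* groups $\Gamma_1,\dots,\Gamma_K$, and declare all indices outside $J_0$ *live*. We run rounds $t=\delta,2\delta,4\delta,\dots$. In round $t$, repeatedly perform the first applicable operation below, until none applies.

(O1) If an open group $\Gamma_k$ has total length greater than $z_k-2t$, close it and put $T_k=t$.

(O2) If $i$ is live and at least half of the open groups block $s_i$, record $s_i$ as a *centre* of round $t$. Remove from the live set every $j$ with $|s_j-s_i|\le6t$.

(O3) If two live indices form a pair of length less than $2t$, add it to an open group that blocks neither end. Remove its two indices from the live set.

The group in (O3) exists because (O2) does not apply. Each operation closes a group or removes an index, so every round is finite. Stop after the first round $t_*$ at whose end no group is open. This happens at the latest when $2t>z_1$. No index is then live, since the blocking condition in (O2) holds trivially when no group is open.

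The rules ensure that the groups form a packing. Its size $\kappa_0=\sum_k|\Gamma_k|$ is thus at most $\kappa$. Every pair in $\Gamma_k$ has length less than $2T_k$, so (O1) gives
$$z_k\le2T_k(|\Gamma_k|+1).\tag{11}$$

Let $N_t$ be the number of centres of round $t$, and let $m_t=\#\{k:T_k>t\}$. When a centre of round $t$ is recorded, at least $m_t/2$ of the pairs already chosen block it. Such a pair has length less than $2t$, so every point that it blocks is within $6t$ of this centre. After the removal in (O2), it cannot block a later centre. Each pair is therefore counted at most once, and
$$\sum_tN_tm_t\le2\kappa_0 .\tag{12}$$

*Step 2: the function.* Let $J$ consist of $J_0$ and the indices used in the packing. Let $\mathcal L_t$ be the set of indices outside $J$ that are live at the start of round $t$, with $\mathcal L_{2t_*}=\emptyset$. Then $\mathcal L_\delta$ is the complement of $J$. Every pair within $\mathcal L_t$ has length at least $t$. For $i\in\mathcal L_t\setminus\mathcal L_{2t}$, the point $s_i$ is within $6t$ of a centre of round $t$.

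For an index set $\mathcal I$, take the indicator of
$$\big\{x:\ \operatorname{dist}(|x|,\{s_i:i\in\mathcal I\})\le3t/8\big\}$$
and convolve it with a fixed smooth even probability density, rescaled to have support in $[-t/8,t/8]$. The result $\chi_{\mathcal I,t}$ is even, takes values in $[0,1]$, and satisfies $|\chi_{\mathcal I,t}^{(j)}|\le Ct^{-j}$ for $j\le2$. It equals $1$ where the displayed distance is at most $t/4$, and $0$ where it exceeds $t/2$.

Put $G_t=\chi_{\mathcal L_t\cap S,\,t}$ and $\chi_t=\chi_{\mathcal L_t\setminus\mathcal L_{2t},\,t}$. Define, from large scales to small,
$$F_{2t_*}=0,\qquad F_t=(1-\chi_t)F_{2t}+\chi_tG_t,\qquad f=F_\delta .$$
All these functions are even and take values in $[0,1]$.

Let $i\in\mathcal L_t$, $x\ge0$ and $|x-s_i|\le\delta/4$. Since pairs within $\mathcal L_t$ have length at least $t$, we have $G_t(x)=1_S(i)$. If $i\notin\mathcal L_{2t}$, then $\chi_t(x)=1$. If $i\in\mathcal L_{2t}$, then $F_{2t}(x)=1_S(i)$ by downward induction. In both cases $F_t(x)=1_S(i)$. This proves (i).

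*Step 3: stability.* Let $D_j(t)=t^j\sup|F_t^{(j)}|$. Differentiating the recursion gives
$$D_1(t)\le\tfrac12D_1(2t)+C,\qquad D_2(t)\le\tfrac14D_2(2t)+CD_1(2t)+C .$$
So $D_1$ and $D_2$ are bounded by absolute constants. Hence
$$f=\sum_tf_t,\qquad f_t=F_t-F_{2t}=\chi_t(G_t-F_{2t}),\qquad|f_t^{(j)}|\le Ct^{-j}\quad(j\le2).$$
The support of $f_t$ lies within $7t$ of the centres of round $t$ and their negatives. It is covered by $28N_t$ intervals of length $t$.

Add the rank-one terms of an SVD of $E$ to $M$ one at a time. Lemma 3, (11) and (12) give
$$\begin{aligned}\Delta_f(M,M+E)&\le C\sum_{k\le K}\sum_t\Big(N_t\wedge\frac{z_k}t\Big)\le C\sum_{k\le K}\Big(\sum_{t<T_k}N_t+\frac{2z_k}{T_k}\Big)\\&\le C\Big(\sum_tN_tm_t+4(\kappa_0+K)\Big)\le C(\kappa_0+K).\end{aligned}$$
This proves (ii). $\square$

We now prove Theorem 4. By Ky Fan's dominance theorem, it suffices to show that
$$\|\sin\Theta(V,\hat V)\|_{(n)}\le C\sum_{l\le n}\omega_l\qquad(1\le n\le q).\tag{13}$$
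Let $K=\#\{l\le q:z_l>g_l/4\}$. Since $z_l/g_l$ is nonincreasing, $\omega_l\ge\frac14$ for $l\le\kappa\vee K$. Thus (13) is trivial for $n\le\kappa\vee K$. Assume $n>\kappa\vee K$. Then $K<q$ and
$$\kappa+K\le5\sum_{l\le n}\omega_l .\tag{14}$$

Put $\delta=g_{K+1}$. The pairs of length less than $\delta$ contain no matching of size $K+1$. By König's theorem on bipartite graphs, some set $J_0$ of at most $K$ indices meets all of them.

Write $Z=Z'+Z''$, where $Z'$ consists of the first $K$ terms of an SVD of $Z$. Let $X'=X+Z''$ and $s_i'=\sigma_i(X')$, and let $V'$ contain the right singular vectors of $X'$ indexed by $S$. By Weyl's inequality,
$$|s_i'-s_i|\le\|Z''\|_2\le z_{K+1}\le\delta/4 .\tag{15}$$

*From $X'$ to $\hat X$.* Take $J$ and $f$ from Proposition 2, and let $P',\hat P$ be the orthogonal projections onto the ranges of $V',\hat V$. By (15) and Proposition 2(i),
$$\|P'-f(|X'|)\|_*=\sum_i|1_S(i)-f(s_i')|\le|J| .$$
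In the same way,
$$\|\hat P-f(|\hat X|)\|_*\le|J|+\sum_i|f(\sigma_i(\hat X))-f(s_i')| .$$
Proposition 2(ii), with $E=Z'$, now gives
$$\|\sin\Theta(V',\hat V)\|_*\le\|\hat P-P'\|_*\le2|J|+\Delta_f(X',\hat X)\le C(\kappa+K).\tag{16}$$

*From $X$ to $X'$.* We apply the Fourier method of [4] at each scale and combine it with a rank bound. Take thin SVDs $X=U_0\Sigma V_0^H$ and $X'=U_1\Sigma'V_1^H$, with $U_0,U_1\in\mathbb O_{p_1,p_2}$. Put $\Phi=U_0^HU_1$ and $\Psi=V_0^HV_1$. Then
$$Q_1:=U_0^HZ''V_1=\Phi\Sigma'-\Sigma\Psi,\qquad Q_2:=V_0^H(Z'')^HU_1=\Psi\Sigma'-\Sigma\Phi .$$
The Ky Fan norms of $Q^\pm=\frac12(Q_2\pm Q_1)$ are at most those of $Z''$.

Let $\Psi_0$ be the submatrix of $\Psi$ with rows in $S\setminus J_0$ and columns in $S^c\setminus J_0$. For these rows $i$ and columns $j$ we have $|s_i-s_j|\ge\delta$, so (15) gives
$$s_j'+s_i\ge|s_j'-s_i|\ge\tfrac34|s_i-s_j| .\tag{17}$$
Solving the two equations above, we find
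$$\Psi_{ij}=\frac{Q^+_{ij}}{s_j'-s_i}+\frac{Q^-_{ij}}{s_j'+s_i}.$$

Fix a smooth function $\psi$, supported in $\frac12\le|x|\le2$, such that $\sum_t\psi(x/t)=1$ for $x\ne0$. Here $t$ runs over all integer powers of $2$. With $h(x)=\psi(x)/x$,
$$\Psi_0=\sum_t(B_t^++B_t^-),\qquad(B_t^\pm)_{ij}=\frac1t\,h\Big(\frac{s_j'\mp s_i}t\Big)Q^\pm_{ij}.$$
Write $h(x)=\int\hat h(\xi)e^{\mathrm i\xi x}d\xi$, where $\hat h$ is integrable. This expresses $tB_t^\pm$ as an integral, against $\hat h$, of a submatrix of $Q^\pm$ multiplied on both sides by diagonal unitary matrices. Hence, for every $k$,
$$\|B_t^\pm\|_{(k)}\le\frac Ct\sum_{l\le k}\sigma_l(Z'').\tag{18}$$

By (17), an entry of $B_t^\pm$ can be nonzero only if $\delta\le|s_i-s_j|\le3t$. A nonzero minor of order $l$ therefore yields a matching of $l$ pairs of length at most $3t$. It follows that $\operatorname{rank}B_t^\pm\le\nu_t:=\#\{l:g_l\le3t\}$, and that $B_t^\pm=0$ if $3t<\delta$. Using (18) with $k=n\wedge\nu_t$, we get
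$$\|\Psi_0\|_{(n)}\le C\sum_{l\le n}\sigma_l(Z'')\sum_{t:\ 3t\ge g_l\vee\delta}\frac1t\le C\sum_{l\le n}\frac{\sigma_l(Z'')}{g_l\vee\delta}\le C\sum_{l\le n}\mu_l .$$
The last step uses $\sigma_l(Z'')\le z_l\wedge\delta$.

The full $S\times S^c$ block of $\Psi$ is $V^HV'_\perp$. It is obtained from $\Psi_0$ by restoring at most $K$ rows and columns in total, each of Euclidean norm at most one. Thus
$$\|\sin\Theta(V,V')\|_{(n)}\le K+C\sum_{l\le n}\mu_l .\tag{19}$$
Lemma 1, together with (14), (16) and (19), proves (13). $\square$

**REMARK 5.** The proof works with the size $\kappa_0\le\kappa$ of the greedy packing in place of $\kappa$. With Theorem 3, this gives $R(\mathscr K)\asymp\|\mathbf 1_{\kappa_0}\|+\|\mu\|$, where we put $\kappa_0=0$ if $K=q$. So the rate can be evaluated without finding an optimal packing.

## 4. Proof of Corollary 1

Here $z_k=\eta$ for $k\le m$ and $z_k=0$ otherwise, so only $m$ groups can be nonempty. We show that $\kappa\asymp n$ and $\kappa\ge m$. Then $\omega=\mathbf 1_\kappa$, and Theorems 3 and 4 give the result.

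(i) Denote the pair $(r+1-i,r+j)$ by $[i,j]$, where $1\le i,j\le r$. Its length is $(i+j-1)\delta$. Suppose $[i,j]$ and $[i',j']$ are separated, and the second is not longer. Then $|i-i'|$ and $|j-j'|$ are at least $i'+j'-1$. This forces $i>i'$ and $j>j'$, so the first pair is at least three times as long as the second.

Each group therefore has at most $1+\log_3(\eta/(m\delta))$ pairs of length at least $m\delta$. A matching has at most $m$ shorter pairs in total. Hence
$$\kappa\le2m+m\log_3\frac\eta{m\delta}.$$

Conversely, let $H=\lfloor\log_8(\eta/(2m\delta))\rfloor\ge0$. For $k\le m$, let $\Gamma_k$ consist of the pairs $[i,i]$ with $i=(4^h-1)m+k$, $0\le h\le H$. All these values of $i$ are distinct and at most $r$. Within a group, consecutive values differ by $3\cdot4^hm$, which exceeds twice the smaller one, so the pairs are separated. Their total length is at most $2m\delta\sum_{h\le H}4^h\le2m\delta\,8^H\le\eta$. Thus $\kappa\ge m(H+1)$, and $\kappa\asymp m\log(\eta/(m\delta))$.

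(ii) Every pair has length at least $\delta$, so a group has at most $\lfloor\eta/\delta\rfloor$ pairs. The $r$ pairs $(2i-1,2i)$ have length $\delta$ and are mutually separated. Hence $\kappa=r\wedge m\lfloor\eta/\delta\rfloor\ge m$. $\square$
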